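\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Mis}{\mathrm{MissErr}}
\newcommand{\Abs}{\mathrm{AbsErr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTc}{\mathrm{OPT}_{\mathrm{cen}}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\dext}{d_{\mathrm{ext}}}
\newcommand{\Ot}{\widetilde O}
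\newcommand{\eps}{\varepsilon}

\title{Oracle-Efficient Agnostic Learning with Abstention\\ under Adaptive Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial injection model \cite{GHMS23}, i.i.d.\ instances from an unknown distribution are mixed with instances chosen by an adversary, and abstaining is free on the latter. Known learners for general classes enumerate brackets or shattered sets, and it has been asked whether an oracle for empirical risk minimization (ERM) is enough \cite{Mon26,BEGNY26}. We give an algorithm that makes two ERM calls per round and tolerates arbitrary adaptive labels. For every $\alpha\in[0,1]$, its expected excess misclassification error over $T$ rounds is at most $T^\alpha$. Against adaptive injections it abstains on $\Ot(d^2\dext T^{1-\alpha})$ i.i.d.\ instances. Here $d$ is the VC dimension, and $\dext$ is a counting parameter that is at most $b$ for every class on $b$-bit inputs and $O(p^2)$ for halfspaces and threshold networks on $\mathbb R^p$. Against oblivious injections the bound is $\Ot(dT^{1-\alpha})$ for every VC class, which is optimal up to logarithms even for inefficient learners with noiseless labels. Conversely, we construct classes with small brackets on which every ERM-oracle learner has linear error under adaptive injections. Thus the bracketing guarantee of \cite{Mon26} cannot be made oracle-efficient in general. We also determine the optimal agnostic tradeoff under censored feedback and oblivious injections, and attain it with an ERM oracle.
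\end{abstract}

\section{Introduction}

On i.i.d.\ data, learning reduces to optimization: an empirical risk minimizer learns every class of finite VC dimension. On adversarial sequences this fails in two ways. Finite VC dimension no longer guarantees that a learner exists, and even for finite classes an ERM oracle does not yield an efficient one \cite{HK16}.

Goel, Hanneke, Moran and Shetty \cite{GHMS23} proposed to address the first failure with abstention. In their model, each instance $x_t$ is either a fresh sample from a distribution $D$ or an injection chosen by an adversary, and the learner is not told which. It answers $\hat y_t\in\{0,1,\perp\}$, where $\perp$ means abstaining. Wrong answers count on every round, while abstentions count only on i.i.d.\ rounds:
\[
\Mis:=\sum_{t=1}^T\1[\hat y_t=1-y_t],\qquad
\Abs:=\sum_{t=1}^T\1[\hat y_t=\perp\text{ and }x_t\text{ is i.i.d.}].
\]
Montasser \cite{Mon26} formulated the agnostic version. There the labels are arbitrary, and $\Mis$ is compared with one of two benchmarks over a class $\Hc$:
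\[
\OPT:=\min_{h\in\Hc}\sum_{t=1}^T\1[h(x_t)\ne y_t],\qquad
\OPTc:=\min_{h\in\Hc}\sum_{t:\,\hat y_t\ne\perp}\1[h(x_t)\ne y_t].
\]

Much is now known about the statistical problem when $D$ is unknown. For realizable labels and oblivious injections, Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26}, improving on \cite{YB26,EG26}, showed that the optimal tradeoff is $T^\alpha$ mistakes against $dT^{1-\alpha}$ abstentions. They obtained the same powers of $T$ under adaptive injections for classes of finite reduction dimension. For arbitrary labels and adaptive injections, Montasser \cite{Mon26} bounded both errors by $\Ot(T^{2/3})$ whenever $\Hc$ has polynomially many brackets drawn from a class of bounded VC dimension.

These results leave the second failure untouched. The algorithms count shattered subsets of the history or maintain one expert per bracket, and so take time exponential in the dimension. Both \cite{Mon26} and \cite{BEGNY26} end by raising the following question.
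\begin{center}
\emph{Can learning with abstention under adversarial injections\\ be reduced to empirical risk minimization?}
\end{center}

\subsection{Our Contributions}

\paragraph{Results.} The statements are in Section~\ref{sec:main}, and Table~\ref{tab:results} compares the rates.
\begin{itemize}
\item Theorem~\ref{thm:main} gives an agnostic learner that makes two ERM calls per round and knows nothing else about $\Hc$ or $D$. Under adaptive injections, both errors are $\Ot(d\sqrt{\dext T})$, where $\dext$ is the \emph{extension dimension} of Definition~\ref{def:ext}. This covers the halfspaces and compositions treated in \cite{Mon26}, and every class on $\{0,1\}^b$ (Corollary~\ref{cor:classes}). Under oblivious injections, the same learner attains the optimal tradeoff for every VC class, with balanced rate $\Ot(\sqrt{dT})$.
\item Theorem~\ref{thm:oracle} shows that small brackets do not suffice for oracle learners under adaptive injections. For bounded VC dimension, the two theorems determine the worst-case horizon at which oracle learning becomes possible: it is $\dext$, up to logarithmic factors.
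\item Theorem~\ref{thm:cen} treats censored feedback and the benchmark $\OPTc$. Under oblivious injections the optimal balanced rate is $d^{1/3}T^{2/3}$ up to logarithms, and an oracle learner attains it.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Labels, injections & Misclassification & Abstention & ERM calls\\
\midrule
\cite{Mon26} & agnostic, adaptive & $\sqrt{T^{1+\alpha}\log\mathcal N_{[\,]}}$ & $T^{1-\alpha}+d_\Bc$ & ---\\
\cite{BEGNY26} & realizable, oblivious & $T^\alpha$ & $dT^{1-\alpha}$ & ---\\
\midrule
Theorem~\ref{thm:main} & agnostic, adaptive & $T^\alpha$ & $d^2\dext T^{1-\alpha}$ & $2$\\
 & agnostic, oblivious & $T^\alpha$ & $dT^{1-\alpha}$ & $2$\\
\midrule
Theorem~\ref{thm:cen} & agnostic, adaptive & $T^\alpha$ & $d^2\dext T^{2-2\alpha}$ & $2\lceil T^{1-\alpha}\rceil$\\
(censored) & agnostic, oblivious & $T^\alpha$ & $dT^{2-2\alpha}$ & $2\lceil T^{1-\alpha}\rceil$\\
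\bottomrule
\end{tabular}
\caption{Expected errors, without constants and powers of $\log T$, and oracle calls per round. Misclassification is measured against $\OPT$, or against $\OPTc$ in the censored rows. In the first row, $\mathcal N_{[\,]}$ is the bracketing number at scale $1/(2T)$ and $d_\Bc$ is the VC dimension of the brackets. A dash means that the algorithm is not oracle-efficient.}
\label{tab:results}
\end{table}

\paragraph{Techniques.} The learner adds sparse, heavy-tailed noise to the history and predicts only if all empirical risk minimizers agree. The analysis rests on two facts about this noise, both valid for an arbitrary history.
\begin{itemize}
\item Noise of expected magnitude $\Ot(\gamma)$ per example leaves the minimizers in disagreement on only $\Ot(d/\gamma)$ past instances in expectation (Lemma~\ref{lem:margin}).
\item The entire set of minimizers is then determined by $\Ot(d^2/\gamma)$ past examples (Lemma~\ref{lem:cert}). This replaces the exchangeability arguments that an adaptive adversary invalidates.
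\end{itemize}

\subsection{Related Literature}

\paragraph{Adversarial injections.} The closest works are \cite{Mon26,BEGNY26}, discussed above. From \cite{Mon26} we take the agnostic model and the observation that uniform convergence on the hidden i.i.d.\ subsequence survives contamination. Our extension dimension is a strengthened form of the reduction dimension of Yu and Blanchard \cite{YB26}, and we bound it for halfspaces by their argument. In the batch analogue of the model, PQ-learning, reductions to ERM are known \cite{GKKM20}. There the learner is given a training set known to be clean.

\paragraph{Oracle-efficient online learning.} Our learner follows a perturbed leader \cite{KV05}. Dropout perturbations appear in \cite{EKW14}, and Poisson numbers of randomly labeled examples in \cite{HHSY22}. For i.i.d.\ instances from an unknown distribution with adversarial labels, Wu, Sima and Szpankowski \cite{WSS24} obtained oracle-efficient regret $\Ot(T^{3/4})$. Buzaglo and Hazan \cite{BH26} and Voitovych, Block, Rakhlin and Shetty \cite{VBRS26} recently improved this with perturbed leaders, the latter for smoothed instances. Those models constrain the distribution of every instance, whereas injections are unconstrained.

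\paragraph{Tools.} Testing for disagreement with two ERM calls is standard in active learning and selective classification \cite{DHM07,WE15}. Lemma~\ref{lem:margin} uses two devices from the study of disordered systems: smoothing a maximum \cite{Cha05}, and randomizing the strength of a perturbation so that a derivative averages out \cite{Mon08}. Lemma~\ref{lem:cert} is a sample compression argument \cite{LW86} whose sampling step resembles sensitivity sampling \cite{LS10}.

\section{Preliminaries and Technical Definitions}

\paragraph{Problem Setup.} We use the protocol of \cite{Mon26}. A class $\Hc\subseteq\{0,1\}^\X$ and a distribution $D$ on $\X$ are fixed, and $D$ is hidden from the learner. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The adversary picks a hidden bit $c_t$. If $c_t=0$, then $x_t$ is a fresh sample from $D$. If $c_t=1$, the adversary picks $x_t$. It then picks $y_t\in\{0,1\}$.
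\item The learner sees $x_t$ and, using fresh randomness, answers $\hat y_t\in\{0,1,\perp\}$.
\item The label $y_t$ is revealed.
\end{enumerate}

\begin{remark}[Variants]
An \emph{adaptive} adversary may base every choice on the whole past. Injections are \emph{oblivious} if the bits $c_t$ and the injected instances are fixed before the first round. Labels may be adaptive in both cases. Under \emph{censored} feedback, step 3 is skipped when $\hat y_t=\perp$.
\end{remark}

Throughout, $T\ge2$, logarithms are natural, $\lesssim$ hides absolute constants, and $a^+:=\max\{a,0\}$. We make the usual measurability assumptions. For $z\in\X^n$, let $\Hc|_z\subseteq\{0,1\}^n$ be the set of patterns of $\Hc$ on $z$. The VC dimension $d\ge1$ enters our upper bounds only through Sauer's inequality
\[
\bigl|\Hc|_z\bigr|\le N:=(T+1)^d\qquad\text{for }n\le T.
\]
For $V\subseteq\Hc$, let $\DIS(V)$ be the set of instances on which two members of $V$ differ.

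\paragraph{Oracles.} An \emph{ERM oracle} takes a finite multiset of labeled examples and returns some $h\in\Hc$ with the fewest errors on it. Ties are broken arbitrarily. The learner may evaluate $h$.

\begin{definition}[Extension Dimension]\label{def:ext}
The extension dimension $\dext$ of $\Hc$ is the least real $r\ge1$ such that, for all $n,k\ge1$ and all $z\in\X^n$,
\[
\bigl|\{\Hc|_{(z,u)}:u\in\X^k\}\bigr|\le(n+k)^{rk}.
\]
\end{definition}

This counts the ways in which $k$ new points can be positioned relative to $n$ old ones, as seen by $\Hc$. The reduction dimension of \cite{YB26} counts only the version spaces that a given number of labeled points induce on $z$. It is finite whenever $\dext$ is.

\paragraph{Brackets.} An $\eps$-bracket for $h$ under $D$ is a pair of binary functions $g^-\le h\le g^+$ with $D(g^-\ne g^+)\le\eps$. As in \cite{Mon26}, $\mathcal N_{[\,]}(\Hc,\Bc,\eps)$ is the least $n$ such that, for every $D$, some $n$ pairs from $\Bc\times\Bc$ include an $\eps$-bracket for each $h\in\Hc$. We write $d_\Bc$ for the VC dimension of $\Bc$.

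\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Hc$ have VC dimension $d$, and let $\alpha\in[0,1]$. Algorithm~\ref{alg:main} makes two ERM calls per round. For every distribution $D$ and every adaptive adversary,
\[
\E[\Mis-\OPT]\le T^\alpha\qquad\text{and}\qquad
\E[\Abs]\lesssim d^2\dext\,T^{1-\alpha}\log^{15/2}T.
\]
If the injections are oblivious, then regardless of $\dext$,
\[
\E[\Abs]\lesssim d\,T^{1-\alpha}\log^{11/2}T.
\]
\end{theorem}

\begin{algorithm}[h]
\caption{Unanimous Perturbed Leaders}\label{alg:main}
\DontPrintSemicolon
\SetKwInput{KwInput}{Input}
\SetKwProg{Fn}{Procedure}{}{}
\KwInput{horizon $T$, parameter $\alpha$, and an ERM oracle for $\Hc$.}
Set $J=\lceil\log_2T\rceil$ and $\gamma=T^{\alpha-1}/(6J)$. Let $S_0$ be the empty sequence.\;
\For{$t=1,\dots,T$}{
Receive $x_t$ and answer $\hat y_t=\Draw(S_{t-1},x_t)$.\;
Receive $y_t$, set $s_t=2y_t-1$, and append $(x_t,s_t)$ to $S_{t-1}$ to form $S_t$.\;
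}
\BlankLine
\Fn{$\Draw\bigl((x_i,s_i)_{i\le n},\,x\bigr)$, \emph{where} $s_i\in\{-1,0,1\}$}{
Sample independent rates $\lambda_j\sim\mathrm{Unif}[0,\gamma2^{-j}]$ for $j=0,\dots,J$.\;
Given $\lambda$, sample independent $\beta_i\sim\mathrm{Bernoulli}(1/2)$ and $\nu^+_{ij},\nu^-_{ij}\sim\mathrm{Poisson}(\lambda_j)$.\;
Set $\xi_i=\sum_{j=0}^J2^j(\nu^+_{ij}-\nu^-_{ij})$ and $w_i=\beta_is_i+\xi_i$ for each $i\le n$.\;
For $y\in\{0,1\}$, let $h_y$ be the oracle's answer on one copy of $(x,y)$ together with $2|w_i|$ copies of $(x_i,\1[w_i>0])$ for each $i\le n$.\;
\Return $h_0(x)$ if $h_0(x)=h_1(x)$, and $\perp$ otherwise.\;
}
\end{algorithm}

In round $t$ the algorithm samples $O(t\log T)$ random variables, and its queries have expected size $O(t)$. The oblivious bound is optimal up to logarithms. Indeed, for each $d$ and each fixed $\alpha<1$, there is a class of VC dimension $d$ on which realizable labels and oblivious injections force $\E[\Mis]=\Omega(T^\alpha)$ or $\E[\Abs]=\Omega(\min\{dT^{1-\alpha},T\})$ \cite{BEGNY26}.

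One might hope to replace the extension dimension by the bracketing hypothesis of \cite{Mon26}. This is impossible. An \emph{oracle learner with budget $Q$} accesses the class only through the ERM oracle, and its queries contain at most $Q$ distinct instances in total. Its running time is unrestricted.

\begin{theorem}\label{thm:oracle}
For all $T\ge2$ and $Q\ge1$, there is a collection $\mathfrak H$ of classes on $\{0,1\}^b$, with $b=O(T\log T+\log Q)$ and an ERM oracle for each class, such that the following hold.
\begin{enumerate}
\item Each $\Hc\in\mathfrak H$ has $\dext=O(T\log T)$. It is contained in a class $\Bc$ with $d_\Bc\le16$ and $\mathcal N_{[\,]}(\Hc,\Bc,\eps)\le(1+4/\eps)^4$ for all $\eps\in(0,1)$.
\item For every oracle learner with budget $Q$, even one that knows $\mathfrak H$, there are $\Hc\in\mathfrak H$, a distribution $D$, and an adaptive adversary with $\OPT=0$ for which $\E[\Mis+\Abs]\ge T/4$.
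\end{enumerate}
\end{theorem}

A learner that knows $\Hc$ has error $\Ot(\sqrt T)$ on these instances, by \cite[Theorem~1]{Mon26}. Theorem~\ref{thm:oracle} also shows that the dependence on $\dext$ is needed. For bounded $d$, Theorem~\ref{thm:main} gives error $\Ot(\sqrt{\dext T})$, which is sublinear once $T$ exceeds $\dext$ by a polylogarithmic factor. When $T$ is smaller than $\dext$ by a logarithmic factor, linear error can be unavoidable.

\begin{theorem}\label{thm:cen}
Let $\alpha\in[0,1]$. Under censored feedback, there is a learner that makes $2\lceil T^{1-\alpha}\rceil$ ERM calls per round and satisfies
\[
\E[\Mis-\OPTc]\le2T^\alpha,\qquad
\E[\Abs]\lesssim
\begin{cases}
d^2\dext\,T^{2-2\alpha}\log^{15/2}T&\text{(adaptive injections)},\\
d\,T^{2-2\alpha}\log^{11/2}T&\text{(oblivious injections)}.
\end{cases}
\]
Conversely, for each $d$ there is a class of VC dimension $d$ with the following property. Let $A$ be an integer with $d\le A\le T/8$. If a learner guarantees $\E[\Abs]\le A$ under all oblivious injections, then some adversary with oblivious injections forces $\E[\Mis-\OPTc]\ge\frac{T}{128}\sqrt{d/A}$, even when every label is revealed.
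\end{theorem}

So the exponent $2/3$ of \cite{Mon26} is optimal for the benchmark $\OPTc$, although it is not for $\OPT$.

\subsection{Consequences for Natural Function Classes}

\begin{lemma}\label{lem:ext}
Every class on a domain of size at most $2^b$, $b\ge1$, has $\dext\le b$. Halfspaces in $\mathbb R^p$ have $\dext\le10p^2$. So does the class $\mathcal G$ of all functions $f(h_1,\dots,h_k)$, where the $h_i$ are halfspaces in $\mathbb R^p$ and $f$ ranges over any class $\mathcal F$ of Boolean functions.
\end{lemma}

The proof is in Appendix~\ref{app:ext}. If $\mathcal F$ has VC dimension $d_{\mathcal F}$, then $\mathcal G$ has at most $(T+1)^{d_{\mathcal F}+k(p+1)}$ patterns on $T$ points. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor:classes}
Against every adaptive adversary, Algorithm~\ref{alg:main} satisfies $\E[\Mis-\OPT]\le T^\alpha$ and $\E[\Abs]\lesssim C\,T^{1-\alpha}\log^{15/2}T$, where
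\begin{itemize}
\item $C=d^2b$ for any class of VC dimension $d$ on $\{0,1\}^b$;
\item $C=p^4$ for halfspaces in $\mathbb R^p$;
\item $C=p^2(d_{\mathcal F}+kp)^2$ for the compositions $\mathcal G$, which include intersections of halfspaces and feed-forward threshold networks.
\end{itemize}
\end{corollary}

The balanced rate $\sqrt T$ cannot be improved even for halfplanes. The $\Omega(\sqrt T)$ lower bound of \cite{EG26} uses the root-to-leaf paths of a tree. Number the leaves in order, and map a node whose leaves form the interval $[l,r]$ to the point $(l+r,lr)$. The path to leaf $a$ is then the halfplane $a(l+r)-lr\ge a^2$.

\section{Overview of the Algorithm and Its Analysis}

\paragraph{Warmup: no perturbation.} Suppose we predict only when all empirical risk minimizers agree. Every mistake raises the minimum empirical error by one, so $\Mis\le\OPT$. However, this rule may abstain forever. If $\Hc$ consists of singletons and every label is $0$, then every new instance is a point of disagreement. Giving a $\gamma$ fraction of past instances a false positive label repairs this example at a cost of about $\gamma T$ mistakes. After about $1/\gamma$ rounds, the minimizers are singletons already seen, and they agree on new instances.

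\paragraph{First challenge: repeated instances.} An adaptive adversary can follow each i.i.d.\ instance with $r$ correctly labeled copies, and isolated false labels no longer matter. We therefore add noise of size $r$ at rate about $\gamma/r$, for every dyadic $r$. Each scale costs about $\gamma$ per round, and $r$ copies are overturned with probability about $\gamma$ whatever $r$ is. Lemma~\ref{lem:margin} shows that this works for every class and history. The normalized number of near-ties at one scale is at most that at the next scale plus a small error, and at the top scale it is at most one.

\paragraph{Second challenge: fresh instances.} Few ties on the history need not imply few ties under $D$, because labels and injections depend on the i.i.d.\ sample. We show that the set of minimizers has a short description. Under oblivious injections, the examples dropped by the coins $\beta_i$ form a holdout set, and it suffices to describe the tied points. Under adaptive injections there is no holdout set. We then use the near-tie bounds at all scales to discard most of the remaining examples as well. The extension dimension limits how much information the adversary can encode in the few that are kept.

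\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For a call of $\Draw$, define the set of \emph{leaders}
\[
V:=\operatorname*{arg\,max}_{h\in\Hc}\ \sum_{i\le n}w_ih(x_i).
\]
It does not depend on $x$. The error of $h$ on the copies of past instances is $2\sum_i(w_i^+-w_ih(x_i))$. The weights are integers, so a non-leader makes at least two more errors on these copies than a leader. Hence $h_y\in V$, and $h_y(x)=y$ exactly when some leader labels $x$ with $y$. Thus \emph{$\Draw$ returns $\perp$ if $x\in\DIS(V)$, and the common label of the leaders otherwise.}

Given $\lambda$, the variables $\xi_i$ are independent and symmetric, and
\begin{equation}\label{eq:noise}
\E\bigl[|\xi_i|\bigm|\lambda\bigr]\le2(J+1)\gamma\le T^{\alpha-1}\le1,\qquad
\Prob(\xi_i=0\mid\lambda)\ge e^{-2\sum_j\lambda_j}\ge e^{-4\gamma}\ge\tfrac12.
\end{equation}
All lemmas in this section allow $s_i=0$, which stands for a missing label in Section~\ref{sec:cen}.

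\subsection{Misclassification Error Analysis}

\begin{lemma}[Misclassification Error]\label{lem:mis}
Fix any sequence $(x_t,y_t,s_t)_{t\le T}$ with $s_t\in\{0,2y_t-1\}$. Let $S_t=(x_i,s_i)_{i\le t}$ and $\pi_t:=\Prob(\Draw(S_{t-1},x_t)=1-y_t)$. Then
\[
\sum_{t:\,s_t\ne0}\pi_t\le\min_{h\in\Hc}\sum_{t:\,s_t\ne0}\1[h(x_t)\ne y_t]+T^\alpha.
\]
\end{lemma}

\begin{proof}
Sample $\lambda$ and $(\beta_i,\xi_i)_{i\le T}$ once. Let $\ell_i(h):=s_i^+-s_ih(x_i)$, which equals $\1[s_i\ne0]\,\1[h(x_i)\ne y_i]$, and let
\[
W_t(h):=\sum_{i\le t}\bigl(\beta_i\ell_i(h)-\xi_ih(x_i)\bigr).
\]
The minimizers of $W_{t-1}$ are the leaders for $S_{t-1}$. Let $E_t$ be the event that all of them mislabel $x_t$. It has probability $\pi_t$ and is independent of $\beta_t$. Since $W_{t-1}$ is integer-valued, on $E_t$ every $h$ either mislabels $x_t$ or has $W_{t-1}(h)\ge\min W_{t-1}+1$. Therefore
\[
\min W_t\ge\min W_{t-1}+\beta_t\,\1[s_t\ne0]\,\1[E_t]-\xi_t^+.
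\]
By symmetry and \eqref{eq:noise}, $\E\xi_t^+\le T^{\alpha-1}/2$. Summing over $t$ and taking expectations gives
\[
\frac12\sum_{t:\,s_t\ne0}\pi_t-\frac{T^\alpha}2\le\E\min_hW_T(h)\le\min_h\E W_T(h)=\frac12\min_h\sum_t\ell_t(h).\qedhere
\]
\end{proof}

\subsection{The Structure of the Leaders}

In this subsection the history $(x_i,s_i)_{i\le n}$, with $n\le T$, is fixed, and expectations are over the randomness of $\Draw$. Let $\Pc:=\Hc|_{(x_1,\dots,x_n)}$, so that $|\Pc|\le N$. The \emph{margin} at $i$ is
\[
m_i=m_i(w):=\Bigl|\max_{v\in\Pc:\,v_i=1}\langle w,v\rangle-\max_{v\in\Pc:\,v_i=0}\langle w,v\rangle\Bigr|.
\]
It is a nonnegative integer, or $\infty$ if coordinate $i$ is constant on $\Pc$. The set of \emph{ties} is
\[
U:=\{i:m_i=0\}=\{i:x_i\in\DIS(V)\}.
\]
Put
\begin{equation}\label{eq:kappa}
\kappa:=2+\frac{2J^{3/2}\log N}{\gamma}\lesssim d\,T^{1-\alpha}\log^{7/2}T.
\end{equation}

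\begin{lemma}[Few Near-Ties]\label{lem:margin}
For every $j\in\{0,\dots,J\}$, we have $\E\sum_{i\le n}(2^j-m_i)^+\le4^j\kappa$. In particular, $\E|U|\le\kappa$.
\end{lemma}

\begin{proof}
For $G:\mathbb Z^n\to\mathbb R$, define
\[
\Lc_jG(w):=\sum_{i\le n}\bigl(G(w+2^je_i)+G(w-2^je_i)-2G(w)\bigr).
\]
Let $F(w):=\max_{v\in\Pc}\langle w,v\rangle$. The function $r\mapsto F(w+re_i)$ is piecewise linear, and its slope changes from $0$ to $1$ at distance $m_i$ from the origin. Hence $\Lc_jF=\sum_i(2^j-m_i)^+$. We must show that $\rho_j:=4^{-j}\,\E\Lc_jF(w)\le\kappa$.

\emph{Step 1: bounded functions.} We claim that
\begin{equation}\label{eq:bounded}
0\le G\le B\quad\Longrightarrow\quad|\E\Lc_jG(w)|\le2^jB/\gamma.
\end{equation}
If $\nu\sim\mathrm{Poisson}(a)$ and $f$ is bounded, then $\frac{d}{da}\E f(\nu)=\E[f(\nu+1)-f(\nu)]$. Apply this to each of the $2n$ variables $\nu^\pm_{ij}$. The function $\psi(a):=\E[G(w)\mid\lambda_j=a]$ then satisfies $\psi'(a)=\E[\Lc_jG(w)\mid\lambda_j=a]$. Since $\lambda_j$ is uniform on $[0,\gamma2^{-j}]$,
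\[
\E\Lc_jG(w)=\frac{2^j}{\gamma}\bigl(\psi(\gamma2^{-j})-\psi(0)\bigr).
\]
As $0\le\psi\le B$, this proves \eqref{eq:bounded}.

\emph{Step 2: comparing two scales after smoothing.} Fix $j<J$, set $\tau:=2^j\sqrt J$, and let
\[
F_\tau(w):=\tau\log\sum_{v\in\Pc}e^{\langle w,v\rangle/\tau},\qquad\text{so that}\qquad0\le F_\tau-F\le\tau\log N.
\]
We claim that, pointwise,
\begin{equation}\label{eq:scales}
\Lc_jF_\tau\le\tfrac14e^{1/(4J)}\,\Lc_{j+1}F_\tau.
\end{equation}
Fix $w$ and $i$. Let $\theta$ be the fraction of the sum defining $F_\tau(w)$ that comes from patterns with $v_i=1$, and let $q:=4\theta(1-\theta)\in[0,1]$. The second difference of $F_\tau$ in coordinate $i$ with step $r$ is
\[
\tau\log\bigl[(1-\theta+\theta e^{r/\tau})(1-\theta+\theta e^{-r/\tau})\bigr]
=\tau\log\Bigl(1+q\sinh^2\frac r{2\tau}\Bigr).
\]
Let $\zeta:=2^j/(2\tau)=1/(2\sqrt J)$ and $u:=q\sinh^2\zeta$. Then $1+u\le\cosh^2\zeta\le e^{\zeta^2}=e^{1/(4J)}$, and
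\[
1+q\sinh^2(2\zeta)=1+4u\cosh^2\zeta\ge1+4u(1+u)=(1+2u)^2.
\]
Using $\log(1+a)\ge2a/(2+a)$ for $a\ge0$, we get
\[
\log\bigl(1+q\sinh^2(2\zeta)\bigr)\ge2\log(1+2u)\ge\frac{4u}{1+u}\ge4e^{-1/(4J)}\log(1+u).
\]
Summing over $i$ gives \eqref{eq:scales}.

\emph{Step 3: the recursion.} Let $\delta:=\sqrt J\log N/\gamma$. Applying \eqref{eq:bounded} to $F_\tau-F$ at scales $j$ and $j+1$ gives
\[
4^{-j}\,|\E\Lc_j(F_\tau-F)|\le\delta,\qquad4^{-(j+1)}\,|\E\Lc_{j+1}(F_\tau-F)|\le\delta/2.
\]
Together with \eqref{eq:scales}, this yields
\[
\rho_j\le\delta+e^{1/(4J)}(\rho_{j+1}+\delta/2)\le e^{1/(4J)}(\rho_{j+1}+3\delta/2).
\]
At the top scale, $\rho_J\le n2^{-J}\le1$. Hence $\rho_j\le e^{1/4}(1+3J\delta/2)\le2+2J\delta=\kappa$ for all $j$. Finally, margins are integers, so $\rho_0=\E|U|$.
\end{proof}

\begin{lemma}[Short Certificates]\label{lem:cert}
For each outcome of $\Draw$, one can choose a pattern $v\in\Pc$ and a set $K\subseteq[n]\setminus U$ such that
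\begin{equation}\label{eq:cert}
V=\Bigl\{h\in\Hc:\ h(x_i)=v_i\text{ for all }i\in K,\ \ \sum_{i\in U}w_i(h(x_i)-v_i)=0\Bigr\},
\end{equation}
in such a way that $\E[|U|+|K|]\lesssim J\kappa\log N$.
\end{lemma}

\begin{proof}
Let $v$ be the pattern of any leader. All leaders agree with $v$ outside $U$ and have the same score, so ``$\subseteq$'' holds in \eqref{eq:cert} for every $K\subseteq[n]\setminus U$. Call $u\in\Pc$ \emph{bad} if $\sum_{i\in U}w_i(u_i-v_i)=0$ and $g(u):=\langle w,v-u\rangle>0$. Equality holds in \eqref{eq:cert} if $K$ meets
\[
\Delta(u):=\{i\notin U:u_i\ne v_i\}
\]
for every bad $u$.

\emph{A fractional solution.} Let $u$ be bad. Then $g(u)\le\sum_{i\in\Delta(u)}|w_i|$. For $i\in\Delta(u)$, the patterns $v$ and $u$ give opposite labels to $x_i$ and $v$ is optimal, so $1\le m_i\le g(u)$. Thus $\sum_{i\in\Delta(u)}|w_i|/m_i\ge1$. Define
\[
\eta_i:=\min\Bigl\{1,\frac{1+|\xi_i|}{m_i}\Bigr\},
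\]
with $\eta_i=1$ for $i\in U$. Since $|w_i|\le1+|\xi_i|$, we have $\sum_{i\in\Delta(u)}\eta_i\ge1$ for every bad $u$.

\emph{Rounding.} Select each $i\notin U$ independently with probability $\min\{1,\eta_i\log N\}$. For each bad $u$, the set $\Delta(u)$ is missed with probability at most $1/N$. Add one index for each missed set. Averaging shows that a valid $K$ exists with $|K|\le1+\log N\sum_{i\notin U}\eta_i$. Since $\log N\ge1$,
\begin{equation}\label{eq:round}
|U|+|K|\le1+\log N\sum_{i\le n}\eta_i.
\end{equation}

\emph{Expected size.} Let $\mu_i:=m_i(w-\xi_ie_i)$ be the margin at $i$ with its own noise removed. Then $\mu_i\le m_i+|\xi_i|$. Using $\min\{1,a/m\}\le2a/(a+m)$, we obtain
\[
\eta_i\le\frac{2(1+|\xi_i|)}{1+|\xi_i|+m_i}\le\frac{2(1+|\xi_i|)}{1+\mu_i}.
\]
Given $\lambda$, the variables $\xi_i$ and $\mu_i$ are independent. Both parts of \eqref{eq:noise} now give
\[
\E\eta_i\le4\,\E\frac1{1+\mu_i}\le8\,\E\frac{\1[\xi_i=0]}{1+\mu_i}\le8\,\E\frac1{1+m_i}.
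\]
Next, for every $m\in[0,\infty]$,
\[
\frac1{1+m}\le\frac2T+8\sum_{j=0}^J4^{-j}(2^j-m)^+.
\]
This is clear if $m>2^{J-1}\ge T/2$. Otherwise, the least $j\ge0$ with $2^j\ge2m$ satisfies $j\le J$ and $2^j\le4(1+m)$, so $4^{-j}(2^j-m)\ge2^{-j-1}\ge1/(8(1+m))$. By Lemma~\ref{lem:margin}, $\E\sum_i\eta_i\le16+64(J+1)\kappa$. Substituting into \eqref{eq:round} completes the proof.
\end{proof}

\subsection{Abstention Error Analysis}

Consider any interaction in which $s_t\in\{-1,0,1\}$ is determined by the end of round $t$. Let $V_t$ and $U_t$ be the leaders and ties in a call $\Draw(S_{t-1},x_t)$ made with fresh randomness $\omega_t=(\lambda,\beta,\xi)$. An i.i.d.\ instance $x_t$ is independent of the past and of $\omega_t$. So the expected number of i.i.d.\ rounds on which this call returns $\perp$ is
\[
\mathsf A:=\E\sum_{t=1}^T\1[c_t=0]\,D(\DIS(V_t)).
\]
Let $n_t$ be the number of i.i.d.\ rounds before round $t$. We use the following consequence of the relative deviation inequality of Vapnik and Chervonenkis; see \cite[Theorem~5.1]{BBL05}.

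\begin{lemma}\label{lem:vc}
Let $\mathcal A$ be a family of sets with at most $\Pi$ traces on any $2n$ points. With probability at least $1-\delta$ over i.i.d.\ $Z_1,\dots,Z_n\sim D$, every $A\in\mathcal A$ satisfies
\[
D(A)\le\frac2n\sum_{i\le n}\1[Z_i\in A]+\frac4n\log\frac{4\Pi}\delta.
\]
\end{lemma}

\begin{lemma}[Adaptive Injections]\label{lem:adaptive}
For every adaptive adversary, $\mathsf A\lesssim\dext\,\kappa\log N\log^3T$.
\end{lemma}

\begin{proof}
As in \cite{Mon26}, sample $Z_1,\dots,Z_T\sim D$ in advance, and reveal the next unused one on each i.i.d.\ round. Sample $\omega_1,\dots,\omega_T$ in advance too, independently of the $Z_i$.

Condition on $\omega_t$. Whatever the history, the weights in round $t$ lie in
\[
\mathcal W_t:=\{0\}\cup\{\xi_i+s:i<t,\ s\in\{-1,0,1\}\},\qquad|\mathcal W_t|\le3T.
\]
For $k\in[T]$, let $\mathcal A_{t,k}$ consist of the sets $\DIS(V')$ with
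\[
V'=\Bigl\{h\in\Hc:\ h(u_l)=a_l\text{ for all }l\in K',\ \ \sum_{l\in[k]\setminus K'}w'_l(h(u_l)-a_l)=0\Bigr\},
\]
where $u\in\X^k$, $a\in\{0,1\}^k$, $K'\subseteq[k]$ and $w'_l\in\mathcal W_t$ are arbitrary. This family does not depend on the $Z_i$.

Let $z$ be a sequence of at most $2T$ points. The trace of $\DIS(V')$ on $z$ is determined by $\Hc|_{(z,u)}$ and $(a,K',w')$. There are at most $(3T)^{\dext k}$ choices for the former and $(2(3T+1))^k$ for the latter. Apply Lemma~\ref{lem:vc} with $\delta=T^{-4}$, and take a union bound over $t,k,n\in[T]$. Outside an event of probability $1/T$,
\begin{equation}\label{eq:uniform}
D(A)\lesssim\frac1n\Bigl(\sum_{i\le n}\1[Z_i\in A]+k\,\dext\log T\Bigr)
\qquad\text{for all }t,k,n\in[T]\text{ and }A\in\mathcal A_{t,k}.
\end{equation}

Let $K_t$ be the set from Lemma~\ref{lem:cert} in round $t$, and let $k_t:=|U_t|+|K_t|+1\le T$. Adding one point of weight zero to \eqref{eq:cert} shows that $\DIS(V_t)\in\mathcal A_{t,k_t}$. The points $Z_1,\dots,Z_{n_t}$ occur in the history, so at most $|U_t|\le k_t$ of them lie in $\DIS(V_t)$. When \eqref{eq:uniform} holds and $n_t\ge1$, it follows that
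\[
D(\DIS(V_t))\lesssim k_t\,\dext\log T/n_t.
\]
The exceptional event and the first i.i.d.\ round each contribute at most $1$ to $\mathsf A$. Hence
\[
\mathsf A\lesssim1+\dext\log T\cdot\E\sum_{t:\,c_t=0,\ n_t\ge1}\frac{k_t}{n_t}.
\]
The randomness $\omega_t$ is independent of $(S_{t-1},n_t,c_t)$. So Lemma~\ref{lem:cert} gives $\E[k_t\mid S_{t-1},n_t,c_t]\lesssim J\kappa\log N$. The values $n_t$ are distinct on i.i.d.\ rounds, so their reciprocals sum to at most $1+\log T$.
\end{proof}

\begin{lemma}[Oblivious Injections]\label{lem:oblivious}
If the injections are oblivious, then $\mathsf A\lesssim\kappa\log^2T$.
\end{lemma}

\begin{proof}
Condition on the bits $c_1,\dots,c_T$ and on the injected instances. Fix an i.i.d.\ round $t$ with $n_t\ge1$. Using the variables in $\omega_t$, define
\[
I:=\{i<t:c_i=0,\ \beta_i=0,\ \xi_i=0\},\qquad R:=[t-1]\setminus I.
\]
Given $\omega_t$ and $x_R:=(x_i)_{i\in R}$, the instances $(x_i)_{i\in I}$ are i.i.d.\ from $D$. We do not condition on any labels.

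A \emph{description} is a triple $\phi=(v,U',s')$ with $v\in\Hc|_{x_R}$, $U'\subseteq R$ and $s'\in\{-1,0,1\}^{U'}$. It defines
\[
V_\phi:=\Bigl\{h\in\Hc:\ h(x_i)=v_i\text{ for all }i\in R\setminus U',\ \ \sum_{i\in U'}(\beta_is'_i+\xi_i)(h(x_i)-v_i)=0\Bigr\}.
\]
The descriptions and the sets $V_\phi$ are determined by $\omega_t$ and $x_R$. Give $\phi$ the weight $p_\phi:=1/(eN(3T)^{|U'|})$. Since $\binom Tk\le T^k/k!$, these weights sum to at most $1$.

For a fixed set $A$ and $X\sim D$, we have $\E e^{-\1[X\in A]}\le e^{-D(A)/2}$. Therefore
\[
\E\sum_\phi p_\phi\exp\Bigl(\tfrac12|I|\,D(\DIS(V_\phi))-\sum_{i\in I}\1[x_i\in\DIS(V_\phi)]\Bigr)\le1.
\]
The weights $w_i$ vanish on $I$. So, whatever the labels are, $V_t=V_\phi$ for the description consisting of a leader's pattern on $x_R$, the set $U_t\cap R$, and the true signs on that set. Keep only this term of the sum, and apply Jensen's inequality:
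\[
\tfrac12\,\E\bigl[|I|\,D(\DIS(V_t))\bigr]
\le\E\bigl[|U_t\cap I|+|U_t\cap R|\log(3T)\bigr]+\log(eN)\le2\kappa\log(3T).
\]
The last step uses Lemma~\ref{lem:margin}, conditionally on $S_{t-1}$, and $\kappa\ge\log(eN)$.

By \eqref{eq:noise}, $|I|$ stochastically dominates $\mathrm{Binomial}(n_t,1/4)$. A Chernoff bound gives $\Prob(|I|<n_t/8)\le e^{-n_t/32}$, and so
\[
\E\,D(\DIS(V_t))\le e^{-n_t/32}+\frac{32\kappa\log(3T)}{n_t}.
\]
Sum over the i.i.d.\ rounds, and add $1$ for the first of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair $(x_t,y_t)$ is chosen before the learner randomizes in round $t$. Hence $\E[\Mis]=\E\sum_t\pi_t$, where $\pi_t$ is evaluated on the realized sequence. Lemma~\ref{lem:mis} holds for every sequence, so $\E[\Mis-\OPT]\le T^\alpha$. Moreover $\E[\Abs]=\mathsf A$. The two abstention bounds follow from Lemmas~\ref{lem:adaptive} and~\ref{lem:oblivious}, together with \eqref{eq:kappa} and $\log N\lesssim d\log T$.
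\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}

We combine the paths of a tree, as in \cite{EG26}, with singletons. Each injected node records the i.i.d.\ instances that preceded it, and as a result it has the same patterns with the history as a new i.i.d.\ instance would. We then hide the construction under random names, a standard device in oracle lower bounds \cite{HK16}.

\paragraph{The classes.} Let $Z:=[8T^2]$. Let $\Tc$ be the set of words over $Z\cup\{*\}$ that have length at most $T$ and end in $*$; we call them nodes. Put $Y:=Z\sqcup\Tc$. If $u$ is a node or the empty word, let $\mathrm{path}(u)$ be the set of nodes that are prefixes of $u$, including $u$ if it is a node. Identifying hypotheses with sets, let $\mathcal C$ consist of all sets
\[
\mathrm{path}(u)\qquad\text{and}\qquad\mathrm{path}(u)\cup\{a\},\quad\text{where $a\in Y$ is not a letter of $u$.}
\]
Let $b:=\lceil\log_2(16Q|Y|)\rceil=O(T\log T+\log Q)$. For each one-to-one map $\iota:Y\to\{0,1\}^b$, let $\Hc_\iota:=\{\iota(C):C\in\mathcal C\}$. These classes form $\mathfrak H$. The oracle returns a minimizer with the fewest elements, breaking further ties lexicographically. It may even return the full list of elements.

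\paragraph{Part 1.} Every hypothesis vanishes outside $\iota(Y)$, so $\dext\le\log_2(|Y|+1)=O(T\log T)$. Number the nodes in depth-first order. The descendants of a node $v$, including $v$, then occupy an interval $[l_v,r_v]$, and $v\in\mathrm{path}(u)$ exactly when $l_v\le l_u\le r_v$. Define $(f_1,f_2)$ to be $(l_v,-r_v)$ at $\iota(v)$, and $(|\Tc|+1,0)$ at all other strings. Let $f_3$ be any one-to-one integer function on $\{0,1\}^b$, and let $f_4:=-f_3$. Then $\Hc_\iota$ is contained in
\[
\Bc:=\bigl\{\{f_1\le a_1,\ f_2\le a_2\}\cup\{f_3\le a_3,\ f_4\le a_4\}:a\in\mathbb Z^4\bigr\}.
\]
This class has at most $(n+1)^4$ traces on $n$ points. Since $18^4<2^{17}$, we have $d_\Bc\le16$.

Fix $D$ and $\eps$. For each $i$, the sets $\{f_i\le a\}$ form a finite chain. Group them by the value of $\lfloor4D(f_i\le a)/\eps\rfloor$, which gives at most $1+4/\eps$ groups. In a member of $\Bc$, replace each of the four sets by the smallest set in its group, and then by the largest. The two results lie in $\Bc$ and form an $\eps$-bracket for that member. At most $(1+4/\eps)^4$ pairs arise.

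\paragraph{The adversary.} We describe the instances in $Y$; the learner sees their images under $\iota$. Let $D$ be uniform on $Z$. The bits $c_t$ are independent fair coins, and $y_t=c_t$. If $c_t=1$, the adversary injects the word $a_1\cdots a_{t-1}*$, where $a_i=x_i$ if $c_i=0$ and $a_i=*$ otherwise. The injected instances form a path, so $\OPT=0$. With probability at least $15/16$, all $T$ instances are distinct.

\begin{lemma}\label{lem:traces}
Suppose the instances are distinct, and let $P_i:=\{j\le i:c_j=1\}$. Viewed as subsets of $[t]$, the traces of $\mathcal C$ on $\{x_1,\dots,x_t\}$ are exactly
\[
\mathcal R_t:=\{\emptyset\}\cup\{P_i\cup\{j\}:0\le i<j\le t\}.
\]
Each trace is itself a member of $\mathcal C$, and $\mathcal R_t$ depends only on $c_1,\dots,c_{t-1}$.
\end{lemma}

\begin{proof}
Given $u$, let $i\le t$ be the last index with $x_i\in\mathrm{path}(u)$, or $0$ if there is none. The trace of $\mathrm{path}(u)$ is $P_i$. It lies in $\mathcal R_t$, because a nonempty $P_i$ equals $P_{i-1}\cup\{i\}$ for this choice of $i$. Each $x_j$ with $j\le i$ is either in $\mathrm{path}(u)$ or a letter of $u$. So an extra point $a$ can only add an index $j>i$.

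Conversely, let $i<j\le t$. Let $u$ be the last injection up to round $i$, or the empty word if there is none. By distinctness, $x_j$ is not a letter of $u$. So $\mathrm{path}(u)\cup\{x_j\}$ belongs to $\mathcal C$, and it consists exactly of the instances indexed by $P_i\cup\{j\}$. The empty set is the path of the empty word. Finally, $\mathcal R_t$ involves $P_i$ only for $i<t$.
\end{proof}

\paragraph{Part 2.} Consider a query made when $t$ instances have been shown. Call it \emph{lucky} if it contains a string of $\iota(Y)$ that has not been shown. Suppose the instances are distinct and the query is not lucky. By Lemma~\ref{lem:traces}, the trace of any hypothesis is a hypothesis with the same error on the query. The oracle prefers fewer elements, so its answer corresponds to a member of $\mathcal R_t$. It is therefore a fixed function of the query, the strings shown so far, and $y_1,\dots,y_{t-1}$.

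Define a simulated game in which the learner is shown uniformly random distinct strings $\sigma_1,\dots,\sigma_T$, independent of the bits $c_t$. The labels are $y_t=c_t$, and every query is answered by the function just described. In this game $c_t$ is independent of all that the learner knows when it answers in round $t$. A prediction is wrong with probability $1/2$, and an abstention is charged with probability $1/2$. So $\E[\Mis+\Abs]=T/2$.

Couple this with the real game for a uniformly random $\iota$. When the instances are distinct, set $\iota(x_t)=\sigma_t$ and extend $\iota$ uniformly. Otherwise sample $\iota$ independently. In the first case, condition on the sequence $(c_i,x_i)_{i\le T}$, the learner's coins, and $\sigma_1,\dots,\sigma_t$. This determines the simulated queries made when $t$ instances have been shown. Each string other than $\sigma_1,\dots,\sigma_t$ lies in $\iota(Y)$ with conditional probability
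\[
\frac{|Y|-t}{2^b-t}\le\frac{|Y|}{2^b}\le\frac1{16Q}.
\]
Hence, with probability at least $7/8$, the instances are distinct and no simulated query is lucky. On this event the two games coincide. Since $\Mis+\Abs\le T$, the real game has expected error at least $T/2-T/8\ge T/4$. Some fixed $\iota$ attains this bound.\qed

\section{Censored Feedback}\label{sec:cen}

\paragraph{Algorithm.} Let $L:=\lceil T^{1-\alpha}\rceil$. In round $t$, make $L$ independent calls $\Draw(S_{t-1},x_t)$. If any call returns $\perp$, abstain and set $s_t=0$. Otherwise, answer with the result of the first call, receive $y_t$, and set $s_t=2y_t-1$. In both cases, append $(x_t,s_t)$ to the history.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:cen}]
Condition on the past and on $(x_t,y_t)$. Let $\pi_t$ and $a_t$ be the probabilities that one call returns $1-y_t$ and $\perp$, respectively. The learner errs with probability $\pi_t(1-a_t)^{L-1}$, while $\1[s_t\ne0]\,\pi_t$ has expectation $\pi_t(1-a_t)^L$. The difference is at most $a_t(1-a_t)^{L-1}\le1/L$. By Lemma~\ref{lem:mis}, applied to the realized sequence,
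\[
\E[\Mis]\le\frac TL+\E\sum_{t:\,s_t\ne0}\pi_t\le\E[\OPTc]+2T^\alpha.
\]
A union bound over the calls gives $\E[\Abs]\le L\mathsf A$. Now apply Lemmas~\ref{lem:adaptive} and~\ref{lem:oblivious}.
\end{proof}

For the lower bound we use the idea, from \cite{EG26}, that any one block of rounds could be the i.i.d.\ one. Within each block the labels are slightly biased coins.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cen}]
Let $\X=[d]\times[0,1]$, and let $\Hc$ consist of the functions $h_\theta(l,x)=\1[x\le\theta_l]$ for $\theta\in[0,1]^d$. Its VC dimension is $d$. Let $\eps:=\frac18\sqrt{d/A}$. Divide the rounds into blocks of length $8A$, the last possibly shorter. For each block $r\ge1$ and each $l\in[d]$, sample an independent fair bit $\sigma_{r,l}$, and set
\[
\theta_l:=\sum_r\sigma_{r,l}2^{-r},\qquad u_{r,l}:=2^{-r}+\sum_{r'<r}\sigma_{r',l}2^{-r'}.
\]
Then $h_\theta(l,u_{r,l})=\sigma_{r,l}$. In each round $t$ of block $r$, sample $l_t$ uniformly from $[d]$ and present $x_t=(l_t,u_{r,l_t})$. Let $y_t=h_\theta(x_t)$ with probability $(1+\eps)/2$, independently across rounds.

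Fix a block $r$, and condition on $\sigma$ and on the instances outside that block. What remains is an adversary with oblivious injections whose i.i.d.\ rounds are exactly block $r$. So the learner abstains at most $A$ times in each block, in expectation.

Fix a round $t$ in block $r$, and condition on $l_t=l$ and on all bits except $\sigma_{r,l}$. That bit affects the learner's view only through the earlier labels in block $r$ with index $l$. The KL divergence between the two possible laws of the view is at most
\[
\frac{8A}d\cdot\eps\log\frac{1+\eps}{1-\eps}\le\frac{32A\eps^2}d=\frac12.
\]
By Pinsker's inequality their total variation distance is at most $1/2$, so $\Prob(\hat y_t\ne h_\theta(x_t))\ge1/4$. After subtracting abstentions, each full block has in expectation at least $2A-A=A$ rounds with $\hat y_t=1-h_\theta(x_t)$. There are at least $T/(16A)$ full blocks. Comparing with $h_\theta$ on the rounds where the learner predicts,
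\[
\E[\Mis-\OPTc]\ge\eps\sum_t\Prob\bigl(\hat y_t=1-h_\theta(x_t)\bigr)\ge\frac{\eps T}{16}=\frac T{128}\sqrt{\frac dA}.
\]
The process is a mixture of adversaries with oblivious injections, so one of them attains this bound.
\end{proof}

\section{Discussion}

Under oblivious injections, restricting the learner to an ERM oracle costs only logarithmic factors. Under adaptive injections, it preserves the optimal dependence on $T$ for classes of bounded extension dimension, but it can make a class with small brackets unlearnable. Three questions remain.

\paragraph{Dependence on the dimensions.} We do not claim that the factor $d^2\dext$ is optimal. For halfspaces in $\mathbb R^p$ our balanced rate is $\Ot(p^2\sqrt T)$, while for realizable labels the inefficient learner of \cite{Mon26} attains $\Ot(\sqrt{pT}+p^2)$. Theorem~\ref{thm:oracle} leaves room for an oracle learner whose dependence on $\dext$ is additive.

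\paragraph{Reduction dimension.} Finite extension dimension is sufficient for oracle learning, and Theorem~\ref{thm:oracle} is a worst-case converse. We have not characterized individual classes. In particular, we do not know whether the reduction dimension hypothesis of \cite{YB26,BEGNY26} suffices.

\paragraph{Approximate oracles.} Our learner runs in expected polynomial time whenever exact agnostic ERM is in polynomial time, as it is for unions of $k$ intervals. The unanimity test uses exactness in an essential way. Whether approximate oracles allow the same rates under adaptive injections is open.

\appendix
\section{Extension Dimension of Natural Classes}\label{app:ext}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
On a domain of size at most $2^b$, there are at most $2^{bk}\le(n+k)^{bk}$ tuples $u\in\X^k$.

For halfspaces, fix $z\in(\mathbb R^p)^n$ and let $u\in(\mathbb R^p)^k$ vary. Append $p+1$ fixed affinely independent points to $(z,u)$, and lift each point $x$ to $(x,1)$. The lifted vectors span $\mathbb R^{p+1}$. For such a configuration, the signs of the $(p+1)\times(p+1)$ determinants determine all sign vectors of linear functionals \cite[Chapter~3]{BLSWZ99}. In particular, they determine $\Hc|_{(z,u)}$. The number of determinants is
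\[
s=\binom{n+k+p+1}{p+1}\le(n+k+1)^{p+1}\le(n+k)^{2p+2},
\]
and each is a polynomial of degree at most $p$ in the $v=kp$ coordinates of $u$.

If $s\ge v\ge2$, then $s$ real polynomials of degree at most $p$ in $v$ variables realize at most $(50ps/v)^v$ sign vectors in $\{-,0,+\}^s$ \cite[Theorem~6.2.1]{Mat02}. The weaker bound $(50ps)^v$ holds trivially in the remaining cases. Since $50p\le2^{6p}\le(n+k)^{6p}$, the number of possibilities for $\Hc|_{(z,u)}$ is at most $(n+k)^{(8p+2)pk}\le(n+k)^{10p^2k}$.

Finally, for a fixed $\mathcal F$, the set $\mathcal G|_{(z,u)}$ is a function of $\Hc|_{(z,u)}$. So the same count applies to compositions.
\end{proof}

\end{document}
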